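# A Square-Root Law for Feature Incremental Learning with One New Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

When a feature is added to a learning system, the stored examples lack it and complete examples are scarce. We ask whether the stored examples can make the required number of complete examples independent of the old dimension $d$, with no assumption on the distribution. For linear classification with one new binary feature, they can, at the price of exactly a square root. With $n_1$ old examples, $n_2$ complete examples and best linear error at most $\eta$, the minimax error is, up to universal constants,
$$\min\Big\{1,\ \ \eta+\frac d{n_2},\ \ \sqrt{\eta+\frac{d\ln(e+n_1/d)}{n_1}}+\frac1{n_2}\Big\}.$$
For fixed $\eta\le1/4$ and $1\ll n_2\ll d\ll n_1$, it converges to $\sqrt\eta$, with constant one. The saving disappears if the new feature takes three values or if the output must be linear. Under a standard cryptographic assumption, polynomial-time learners cannot save any polynomial factor in $d$. For real-valued new features, the saving survives when their contribution to the score is below twice the margin, and this threshold is sharp.

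## 1 Introduction

Learning systems often outlive their feature sets. A monitoring station may collect labeled readings for years before an alarm is installed. From then on, each record has one more attribute, which cannot be recovered for the archive. Feature incremental learning studies how to use both kinds of records [Hou and Zhou, 2018; Hou *et al.*, 2019].

Xu *et al.* [2025] organize the existing methods into four strategies: *feature tailoring*, *data adaption*, *model reuse* and *data reconstruction*. In their bounds, the old data help when the old features already predict well, when the old coefficients barely move, or when the missing features can be reconstructed accurately. Related analyses treat clustering [Zhang and Hou, 2026], the time at which new features become relevant [Dhurandhar *et al.*, 2017], linear regression [Silvestrin *et al.*, 2022; Risebrow and Berrett, 2026] and classification under smoothness assumptions [Sell *et al.*, 2024]. Distribution-free results are known when the learner chooses the visible attributes [Ben-David and Dichterman, 1998] or when they are erased independently [Kou *et al.*, 2027].

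A single new bit can violate all three favorable conditions. It can depend arbitrarily on the old features and the label, and it can change the best coefficients completely. This suggests two questions. 1) Can the old data still pay for the $d$ old coefficients, leaving the new data to pay only for the new one? 2) If so, for which increments and which strategies?

Our answer uses the old data to learn when to overrule the future bit. The closest ideas come from reliable learning [Kalai *et al.*, 2012] and from selective classification under arbitrary covariate shift [Goldwasser *et al.*, 2020; Kalai and Kanade, 2021]. We borrow from them the idea of covering all nearly pure concepts at once. Square roots also occur there. Goldwasser *et al.* prove bounds $O(\sqrt{d\ln n/n})$ and $\Omega(\sqrt{d/n})$ on errors plus rejections, and an agnostic barrier of order $\sqrt\eta$. Our problem has no shift and allows no rejection, and we determine both its logarithmic factor and its leading constant. Our rule has the form used in learning to defer [Mozannar and Sontag, 2020], but it is trained without any answers from the expert.

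The contributions are as follows. To our knowledge, all three are new.

- We give a strategy whose error is $\sqrt\eta$ plus lower-order terms, using a number of complete examples that does not depend on $d$.
- We determine the minimax error up to constants jointly in $d,n_1,n_2,\eta$, and show that the constant one in front of $\sqrt\eta$ is optimal.
- We locate the limits of the phenomenon in the form of the output, the running time, the number of feature values and the margin.

## 2 Models

### 2.1 Notations

An example is $(x,z,y)\sim\mathcal D$, with old features $x\in\mathbb R^d$, new feature $z$ and label $y\in\{\pm1\}$. Except in Section 4.3, $z\in\{\pm1\}$. The previous stage provides a sample $S_p$ of $n_1\ge1$ independent copies of $(x,y)$. The current stage independently provides a sample $S_c$ of $n_2\ge1$ independent copies of $(x,z,y)$. We write $n_1=\infty$ when the learner is given the law of $(x,y)$. Put
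$$\Delta=\frac{d\ln(e+n_1/d)}{n_1},$$
with $\Delta=0$ if $n_1=\infty$.

Classifiers may be randomized, and $R(f)=\Pr(f(x,z)\ne y)$. A linear classifier is $\operatorname{sign}(w^\top x+vz+b)$, where $\operatorname{sign}0=1$. The infimum of $R$ over linear classifiers is $\mathrm{OPT}$. We call $\mathcal D$ separable if some linear classifier has error zero. The constants $c,C$ and those implicit in $\asymp$, $\gtrsim$ and $O(\cdot)$ are universal unless stated otherwise.

### 2.2 Formulations

Let $\mathcal A$ consist of the open and closed affine halfspaces of $\mathbb R^d$, together with $\emptyset$ and $\mathbb R^d$.

**Definition 1 (Gated Rule).** *A gated rule with orientation $\sigma\in\{\pm1\}$ is given by disjoint sets $A_+,A_-\in\mathcal A$. It predicts $+1$ on $A_+$, $-1$ on $A_-$, and $\sigma z$ elsewhere.*

Every linear classifier is a gated rule, with $\sigma=\operatorname{sign}v$, $A_+=\{w^\top x+b\ge|v|\}$ and $A_-=\{w^\top x+b<-|v|\}$. Its errors on $A_\pm$ are visible in the old data. The old data do not identify $A_\pm$, because many halfspaces may be nearly pure. We therefore cover all of them fractionally.

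**Strategy (Deferral).** Fix $\tau>0$ and $\sigma\in\{\pm1\}$. Let $\kappa=C_0\sqrt\Delta$ for a large universal constant $C_0\ge1$. If $\tau>1/2$ or $\Delta\ge1$, let $f_{\tau,\sigma}$ be a fair coin.

Otherwise, let $P'$ be the empirical law of the first $\lfloor n_1/2\rfloor$ old examples. The price of predicting $s\in\{\pm1\}$ on $A\in\mathcal A$ is
$$p(A,s)=\Big(\sqrt{P'(x\in A,\ y=-s)}+\kappa\Big)^2 .$$
Let $x_1,\dots,x_{N-1}$ be the remaining old inputs. Given a query $(x,z)$, set $x_N=x$. For each set $I\subseteq[N]$ of the form $\{i:x_i\in A\}$, let $p(I,s)$ be the least price of such an $A$. Solve the convex program
$$\min_{\alpha\ge0}\ \frac\tau N\sum_{i=1}^N\big(1-G(i)\big)_+^2+\sum_{I,s}p(I,s)\,\alpha_{I,s},\tag{1}$$
where $G_s(i)=\sum_{I\ni i}\alpha_{I,s}$ and $G=G_++G_-$. Prices are positive, so minimizers exist, and we take the one of least Euclidean norm. Define
$$g_s=\frac{G_s}{\max(1,G)},\qquad r=(1-G)_+,$$
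so that $g_++g_-+r=1$. The classifier $f_{\tau,\sigma}$ predicts $s$ with probability $g_s(N)$ and predicts $\sigma z$ with probability $r(N)$.

The probabilities $g_\pm$ and $r$ do not involve the new feature. They can be fixed before anyone decides which feature to add.

## 3 Generalization Ability Analysis

We start with a definition and three known tools. Proofs are in the supplementary material at the end.

**Definition 2 (Minimax Error).** *With the infimum taken over all learners that receive $S_p$ and $S_c$,*
$$\mathcal M(d,n_1,n_2,\eta)=\inf_{\hat f}\ \sup_{\mathcal D:\ \mathrm{OPT}\le\eta}\mathbb E R(\hat f).$$

**Lemma 1 (Relative Deviation [Boucheron *et al.*, 2005, Theorem 5.1]).** *Let a family of events have growth function $\Gamma$, and let $P_n$ be the empirical law of $n$ independent draws from $P$. With probability at least $1-\delta$, every event $B$ in the family satisfies*
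$$\big|\sqrt{P(B)}-\sqrt{P_n(B)}\big|\le2\sqrt{\frac{\ln\Gamma(2n)+\ln(8/\delta)}n}.$$

This form follows from the two one-sided bounds, since $|\sqrt p-\sqrt q|\le|p-q|/\sqrt{\max(p,q)}$.

**Lemma 2 (Exponential Weights [Freund and Schapire, 1997]).** *Fix finitely many classifiers $f_j$, a prior $\pi$ and $\beta\in(0,1]$. Run exponential weights with rate $\beta$ on $n$ independent examples, and let $\hat f$ be the average of the $n$ mixtures it plays. Then*
$$\mathbb ER(\hat f)\le(1+\beta)\min_j\Big[R(f_j)+\frac{\ln(1/\pi_j)}{\beta n}\Big].$$

This is the expectation of their loss bound, combined with $\beta/(1-e^{-\beta})\le1+\beta$.

**Lemma 3 (Complete Examples).** *A class $\mathcal H$ of VC dimension $V\ge1$ can be learned from $n$ complete examples with expected error at most $C(\inf_{h\in\mathcal H}R(h)+V/n)$.*

High-probability bounds of this kind appear in [Asilis *et al.*, 2025]. We include a short proof of the version we use.

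Our first theorem uses no current data at all.

**Theorem 1.** *Let $n_1<\infty$ and let $\mathcal D$ be arbitrary. If $h$ is a gated rule with orientation $\sigma$ and $\tau\ge\sqrt{R(h)}+3\kappa$, then*
$$\mathbb ER(f_{\tau,\sigma})\le\tau+\Delta .$$

The current stage therefore only has to select a sign and a scalar.

**Theorem 2.** *Let $n_1<\infty$. For each $\beta\in(0,1]$ there is a learner that does not know $\mathrm{OPT}$ and satisfies, for every $\mathcal D$,*
$$\mathbb ER(\hat f)\le(1+\beta)\sqrt{\mathrm{OPT}}+C\sqrt\Delta+\frac{C\ln(e/\beta)}{\beta n_2}.$$

The proofs use only the VC dimension of $\mathcal A$. They apply to any class whose members are increasing or decreasing in the new bit, with $d$ replaced by the VC dimension of the sections of the class.

The next theorem shows that the better of deferral and discarding the old data is always optimal.

**Theorem 3.** *For all $d\ge6$, $1\le n_1\le\infty$, $n_2\ge1$ and $0\le\eta\le1/2$,*
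$$\mathcal M(d,n_1,n_2,\eta)\asymp\min\Big\{1,\ \eta+\frac d{n_2},\ \sqrt{\eta+\Delta}+\frac1{n_2}\Big\}.$$

Had the old examples been complete, empirical risk minimization would guarantee error $O(\eta+\Delta)$. Removing one bit from each example takes the square root of this guarantee.

**Corollary 1.**

*(a) Suppose $0<\eta\le1/4$, $\Delta/\eta\to0$, $n_2\sqrt\eta\to\infty$ and $n_2\sqrt\eta/d\to0$. Then $\mathcal M=(1+o(1))\sqrt\eta$.*

*(b) For separable data, $d\ge6$ and small $\epsilon$, expected error $\epsilon$ is attainable, up to constants, exactly when*
$$n_2\gtrsim\frac d\epsilon\qquad\text{or}\qquad\Big(n_2\gtrsim\frac1\epsilon\ \text{ and }\ n_1\gtrsim\frac{d\ln(1/\epsilon)}{\epsilon^2}\Big).$$

For example, suppose the best linear classifier has error 1% and the sample sizes are as in (a). Then an error tending to 10% can be guaranteed whatever the new bit is, and no smaller limit can be guaranteed.

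Table 1 compares (b) with the results of the next section.

| Increment | Learner | Complete examples needed |
|---|---|---|
| One bit | Unrestricted | $\Theta(1/\epsilon)$ |
| One bit | Linear output | $\Omega(d/\epsilon)$ |
| One bit | Polynomial time (Assumption 1) | Not $d^{1-\theta}\mathrm{poly}(1/\epsilon)$ for any $\theta>0$ |
| One three-valued feature | Unrestricted | $\Theta(d/\epsilon)$ |
| $d_2$ real features contributing less than twice the margin | Unrestricted | $O(d_2/\epsilon)$ |

Table 1: Cost of error $\epsilon$ on separable data when old examples are freely available.

## 4 Verification by Hard Instances

We establish sharpness through explicit distributions. No experiments are reported.

### 4.1 Distributions and Setting

Let $m=\lfloor d/6\rfloor\ge1$. For $i\in[m]$ and a unit vector $\xi\in\mathbb R^3$, let $x(i,\xi)$ contain the six quadratic monomials of $\xi$ in block $i$ and zeros elsewhere. We allow the learner to see $(i,\xi)$, which can only help it.

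For $a\in(0,1/2]$ and a unit vector $u$, the band $B_u=\{\xi:|u^\top\xi|\le a\}$ has uniform measure exactly $a$. Draw $u_1,\dots,u_m$ independently and uniformly. The classifier
$$h_u=\operatorname{sign}\big(z+1+a^2-(u_i^\top\xi)^2\big)$$
is linear in $(x,z)$. In block $i$, it predicts $+1$ on $B_{u_i}$ and $z$ elsewhere. We use two distributions, with $i$ uniform in both.

- **Noisy instance.** The point $\xi$ is uniform, and independently $y=-1$ with probability $a$. Set $z=-y$ on $B_{u_i}$ and $z=y$ elsewhere. Then $R(h_u)=a^2$.
- **Separable instance.** With probability $1-a$, we have $y=1$, the point $\xi$ is uniform, and $z=-1$ exactly on $B_{u_i}$. With probability $a$, we have $y=z=-1$ and $\xi$ is uniform outside $B_{u_i}$. Then $R(h_u)=0$.

**Proposition 1.** *On the noisy instance, every learner has expected error at least $a(1-2an_2/m)$, even if $n_1=\infty$.*

**Proposition 2.** *There is a universal $a_0>0$ with the following property. If $a\le a_0$, $an_2\le m/64$ and $a^2n_1\le m\ln(1/a)/64$, then every learner has expected error at least $a/8$ on the separable instance.*

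Both expectations include the draw of the bands.

### 4.2 Comparison with Linear and Efficient Strategies

As formulated by Xu *et al.* [2025], all four strategies return linear classifiers. The next theorem therefore applies to them for every choice of loss, regularization and reconstruction function.

**Theorem 4.** *Let $d\ge3$ and $n_1=\infty$. Every learner that outputs a linear classifier has expected error at least $c\min(1,d/n_2)$ on some separable distribution with one new bit.*

Program (1) has polynomial size for fixed $d$, but not for growing $d$. This appears unavoidable. We use the local pseudorandom generator assumption in the form stated by Daniely and Vardi [2021].

**Assumption 1.** *For every $s>1$ there are $k$ and $Q:\{0,1\}^k\to\{\pm1\}$ with the following property. Let $\omega\in\{0,1\}^L$ be uniform, and let $T_1,\dots,T_{L^s}$ be independent uniform ordered $k$-tuples of distinct indices in $[L]$. No polynomial-time algorithm distinguishes the pairs $(T_j,Q(\omega_{T_j}))$ from pairs with independent uniform labels with advantage greater than $1/3$.*

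**Theorem 5.** *Under Assumption 1, there are no constants $\theta,q>0$ for which a learner achieves expected error $\epsilon$, for every $\epsilon$ and every separable distribution with $x\in\{0,1\}^d$ and one new bit, using at most $d^{1-\theta}\epsilon^{-q}$ complete examples and time $(d/\epsilon)^q$. The time includes drawing old examples and evaluating the output.*

The reduction builds on the link between reliable learning and DNF learning [Kalai *et al.*, 2012]. Linear programming learns from $\tilde O(d/\epsilon)$ complete examples alone, so the exponent of $d$ is tight.

### 4.3 Impact of Incremental Features

**Theorem 6.**

*(a) Let $z\in\{-1,0,1\}$ and $n_1=\infty$. Every learner has expected error at least $\frac1{16}\min(1,d/n_2)$ on some distribution for which a vector $w$ satisfies $y(w^\top x+2z)\ge1$ almost surely.*

*(b) Let $z\in\mathbb R^{d_2}$ and $n_1<\infty$. Suppose that for some unknown $w,v,b$ and $\gamma>0$, with probability at least $1-\eta$,*
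$$y(w^\top x+v^\top z+b)\ge\gamma\qquad\text{and}\qquad|v^\top z|<2\gamma .$$
*Then a learner that knows $\eta$ achieves expected error at most $C(\sqrt{\eta+\Delta}+d_2/n_2)$.*

By Lemma 3, the bound in (a) is attained up to a constant without any old data. Part (a) also covers two new bits, by writing $z=(z_1+z_2)/2$. Finally, it shows that the strict inequality in (b) cannot be relaxed to $|v^\top z|\le2\gamma$.

## 5 Conclusion

Old examples that never saw a new bit can remove the entire dependence of the current stage on the old dimension. The error they guarantee is the square root of the usual one, and this is optimal. Obtaining the saving requires a nonlinear output and, under Assumption 1, superpolynomial time. These are worst-case statements about expected error. Identifying natural distributions on which deferral can be computed efficiently remains open.

## Supplementary Material

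### A Proof of Lemma 3

Insert the query at a uniformly random position among the $n$ training inputs. For $t\in\{\pm1\}^{n+1}$, let $\ell(t)$ be its Hamming distance to the labelings of this list by $\mathcal H$.

For $k\ge V$, the set $W_k=\{\ell\le k\}$ has VC dimension $O(k)$. Indeed, by Sauer's lemma, shattering $s\ge k$ coordinates requires $2^s\le(es/k)^{2k}$. The cube edges inside any set of labelings can be oriented with out-degrees at most its VC dimension [Haussler *et al.*, 1994]. Fix such an orientation for each $W_k$.

Orient each cube edge as in $W_k$, for the least $k\in\{V,2V,4V,\dots\}$ such that $W_k$ contains both endpoints. Since $\ell$ changes by at most one along an edge, the edges at $t$ use at most two values of $k$, each at most $\max(V,2\ell(t)+2)$. So $t$ has out-degree $O(V+\ell(t))$.

The training labels determine an edge, and we predict according to its head. The error probability is the expected out-degree of the true labeling $t$, divided by $n+1$. Finally, $\mathbb E\ell(t)\le(n+1)R(h)$ for every $h\in\mathcal H$. ∎

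### B Proof of Theorem 1

The claim is trivial if $\tau>1/2$ or $\Delta\ge1$, so assume neither holds. Then $n_1>d$.

For the analysis, give each old example its unobserved bit. The second part of $S_p$ and the test example then form $N$ independent draws $(x_i,z_i,y_i)$ from $\mathcal D$. Write $\hat P$, $\hat{\mathbb E}$ and $\hat R$ for their empirical law, mean and error. The least-norm solution of (1) is equivariant under permutations of these draws. By exchangeability,
$$\mathbb ER(f_{\tau,\sigma})=\mathbb E\Big[\hat{\mathbb E}\,g_{-y}+\hat{\mathbb E}\big[r\,\mathbf 1\{\sigma z\ne y\}\big]\Big].\tag{2}$$

**Prices.** The events $\{x\in A,y=-s\}$ have $\ln\Gamma(2n_1)=O(d\ln(e+n_1/d))$. Both $P'$ and $\hat P$ are based on between $n_1/3$ and $n_1$ draws. Apply Lemma 1 to each with $\delta=d/(2n_1)$. For large $C_0$, outside an event of probability $d/n_1\le\Delta$, the square roots of $P'$ and $\hat P$ differ by at most $\kappa$ on all these events. With $e(A,s)=\hat P(x\in A,y=-s)$, this gives
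$$e(A,s)\le p(A,s)\le\big(\sqrt{e(A,s)}+2\kappa\big)^2\quad\text{for all }A,s.\tag{3}$$
Assume (3) for the next two steps.

**Errors from overruling.** The optimality conditions of (1) are
$$2\tau\,\hat{\mathbb E}[r\mathbf 1_I]\le p(I,s),\quad\text{with equality if }\alpha_{I,s}>0.\tag{4}$$
Since $g_s\le G_s$ and $rG=r(1-r)\le1/4$, relations (3) and (4) yield
$$\hat{\mathbb E}g_{-y}\le\sum_{I,s}\alpha_{I,s}\hat P(i\in I,\ y_i=-s)\le\sum_{I,s}\alpha_{I,s}p(I,s)=2\tau\hat{\mathbb E}[rG]\le\frac\tau2 .$$

**Errors from deferring.** Let $A_\pm$ be the sets defining $h$. Put $e_s=e(A_s,s)$ and $e_0=\hat P(x\notin A_+\cup A_-,\ \sigma z\ne y)$, so that $\hat R(h)=e_++e_-+e_0$. By (4), (3) and $2\tau\le1$,
$$\begin{aligned}\hat{\mathbb E}\big[r\mathbf 1\{\sigma z\ne y\}\big]&\le\hat{\mathbb E}[r\mathbf 1_{A_+}]+\hat{\mathbb E}[r\mathbf 1_{A_-}]+e_0\\&\le\frac{(\sqrt{e_+}+2\kappa)^2+(\sqrt{e_-}+2\kappa)^2+e_0}{2\tau}\le\frac{\big(\sqrt{\hat R(h)}+3\kappa\big)^2}{2\tau}.\end{aligned}$$
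The last step is the triangle inequality in $\mathbb R^3$.

By Jensen's inequality, the last numerator has expectation at most $(\sqrt{R(h)}+3\kappa)^2\le\tau^2$. When (3) fails, the quantity inside (2) is at most one. Hence (2) is at most $\tau/2+\tau/2+\Delta$. ∎

### C Proof of Theorem 2

Assume $\Delta<1$. Conditionally on $S_p$, apply Lemma 2 with the sample $S_c$ to the classifiers $f_{j/n_2,\sigma}$, where $j\in[n_2]$ and $\sigma=\pm1$. Use the prior $\pi_{j,\sigma}\propto e^{-\beta^2j}$, which satisfies $\ln(1/\pi_{j,\sigma})\le\beta^2j+\ln(2/\beta^2)$.

Fix a linear classifier $h$ with orientation $\sigma$. Let $\rho=\sqrt{R(h)}+3\kappa$ and $j=\min(n_2,\lceil\rho n_2\rceil)$. Then $\mathbb ER(f_{j/n_2,\sigma})\le j/n_2+\Delta$, trivially if $j=n_2$ and by Theorem 1 otherwise. Therefore
$$\mathbb ER(\hat f)\le(1+\beta)^2\Big(\rho+\frac1{n_2}\Big)+2\Delta+\frac{2\ln(2/\beta^2)}{\beta n_2}.$$
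Take the infimum over $h$ and replace $\beta$ by $\beta/3$. ∎

### D Proof of Proposition 1

The law of $(x,y)$ does not depend on the bands. Let the test point be $(i,\xi)$. There are four cases.

| Case | $\xi\in B_{u_i}$ | $y$ | $z$ | Probability |
|---|---|---|---|---|
| 1 | yes | $+1$ | $-1$ | $a(1-a)$ |
| 2 | no | $-1$ | $-1$ | $a(1-a)$ |
| 3 | yes | $-1$ | $+1$ | $a^2$ |
| 4 | no | $+1$ | $+1$ | $(1-a)^2\ge a^2$ |

Let $S^\circ$ be $S_c$ with $z$ reset to $y$ throughout block $i$. Given the bands and the test example, $S^\circ\ne S_c$ has probability at most $\zeta=an_2/m$.

The triple $(S^\circ,i,\xi)$ is independent of $(u_i,y)$, and every fixed $\xi$ lies in $B_{u_i}$ with probability $a$. So this triple has the same law in all four cases. A learner run on $S^\circ$ therefore has conditional errors summing to one over cases 1 and 2, and likewise over cases 3 and 4.

When the learner is run on $S_c$, each sum is at least $1-2\zeta$. Its error is thus at least $(a(1-a)+a^2)(1-2\zeta)=a(1-2\zeta)$. ∎

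### E Proof of Proposition 2

Take $a_0\le1/16$.

**Reduction to one band.** Fix the block $i$ of the test example. Call a training example *relevant* if it lies in block $i$ and is either an old negative example or a current example. Condition on the following information:

- all bands other than $B_{u_i}$;
- the blocks and labels of all training examples, and the bits of the current ones;
- the positions $\xi$ of the training examples that are not relevant.

This information is independent of $u_i$. In particular, the old positive examples are uniform on the sphere, and their bits are not revealed.

Let $K$ count the relevant examples, and let $H$ count the current examples in block $i$ with $z\ne y$. Both are determined by the conditioning, and
$$\mathbb EH\le\frac{an_2}m\le\frac1{64},\qquad\mathbb EK\le\frac{an_1+n_2}m\le\frac{\ln(1/a)}{32a}.$$
By Markov's inequality, with probability at least $1/2$,
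$$H=0\quad\text{and}\quad K\le\frac{\ln(1/a)}{8a}.\tag{5}$$
On this event, the remaining data are $K$ independent uniform points outside $B_{u_i}$.

Fix a test position $\xi$. Let $Q_1$ be the law of these $K$ points when $u_i$ is uniform subject to $\xi\in B_{u_i}$. Define $Q_0$ in the same way with $\xi\notin B_{u_i}$.

The test example has $(y,z)=(1,-1)$ with probability $a(1-a)$ and $(y,z)=(-1,-1)$ with probability $a$. In both cases $\xi$ is marginally uniform, and given $\xi$ the remaining data have law $Q_1$ and $Q_0$ respectively. We show that $\mathrm{TV}(Q_0,Q_1)\le1/2$ under (5). The expected error is then at least $\frac12\cdot\frac12a(1-a)\ge a/8$.

**Second moment.** Fix $t\in\{0,1\}$, and let $\Lambda_t$ be the density of $Q_t$ with respect to $K$ uniform points. Let $u,u'$ be independent draws from the corresponding conditional law of $u_i$, and let $\mu$ be the measure of $B_u\cap B_{u'}$. Under the uniform law,
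$$\mathbb E\Lambda_t^2=\mathbb E_{u,u'}\Big(\frac{1-2a+\mu}{(1-a)^2}\Big)^K\le\mathbb E_{u,u'}e^{2K\mu}.$$

Suppose $\|u\times u'\|\ge\sqrt a$. The projection of $B_u\cap B_{u'}$ onto the span of $u,u'$ lies in a rhombus of area at most $4a^{3/2}$, within distance $2\sqrt a\le1/2$ of the origin. At distance $\varrho$ from the origin, the projected uniform measure has density $1/(2\pi\sqrt{1-\varrho^2})$, which is below $1/4$ on the rhombus. Hence $\mu\le a^{3/2}$.

The opposite event $\|u\times u'\|<\sqrt a$ has probability at most $2\sqrt a$:

- For $t=0$, it confines $u'$ to two caps of total measure $1-\sqrt{1-a}\le a$, and $u'$ has density at most $1/(1-a)$.
- For $t=1$, the difference $\psi$ of the longitudes of $u,u'$ about the axis $\xi$ is uniform, and $\|u\times u'\|\ge|(u\times u')^\top\xi|\ge(1-a^2)|\sin\psi|$. Now use $\Pr(|\sin\psi|<s)\le s$.

Since $\mu\le a$ always, (5) gives
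$$\mathbb E\Lambda_t^2\le\exp\big(\tfrac14\sqrt a\ln(1/a)\big)+2a^{1/4}\le\tfrac54$$
when $a_0$ is small enough. Each $Q_t$ is therefore within total variation $\frac12\sqrt{\mathbb E\Lambda_t^2-1}\le\frac14$ of the uniform law. ∎

### F Proofs of Theorem 3 and Corollary 1

The upper bound follows from Lemma 3 with $V=d+2$ and Theorem 2 with $\beta=1$. When $n_1=\infty$, the learner can simulate arbitrarily many old examples. For the same reason, lower bounds for $n_1=\infty$ hold for every $n_1$.

The claimed rate is at most
$$\eta+\frac1{n_2}+\min\Big(\sqrt\eta,\frac d{n_2}\Big)+\min\Big(1,\sqrt\Delta,\frac d{n_2}\Big),$$
so it suffices to bound $\mathcal M$ below by a constant times each nonzero term. Note that $m\ge d/12$.

*First term.* Take constant features and $\Pr(y=-1)=\eta$.

*Second term.* Draw a uniform sign $\sigma$. With probability $1/(2n_2)$, let $x$ be the first basis vector, $z$ be uniform and $y=\sigma z$. Otherwise let $(x,z,y)=(0,1,1)$. These distributions are separated by $z$ and by $2-2x^{(1)}-z$ respectively, where $x^{(1)}$ is the first coordinate. The law of $(x,y)$ does not depend on $\sigma$. With probability at least $1/2$, all current examples have $x=0$. Thus $\mathcal M\ge1/(8n_2)$.

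*Third term.* Apply Proposition 1 with $a=\min(\sqrt\eta,\,1/2,\,m/(4n_2))$.

*Fourth term.* Let $a=c\min(1,\sqrt\Delta,d/n_2)$ and $t=n_1/d$. We have
$$\min(1,\Delta)\le\frac{e+\ln(e+t)}{e+t}\le\frac4{\sqrt{e+t}},$$
so $\ln(1/a)\ge\frac14\ln(e+t)$ if $c\le1/2$. Hence $an_2\le12cm$ and
$$a^2n_1\le c^2d\ln(e+t)\le48c^2m\ln(1/a).$$
For small $c$, Proposition 2 applies. This proves Theorem 3.

For Corollary 1(a), the lower bound is Proposition 1 with $a=\sqrt\eta$. The upper bound is Theorem 2, where we take the limit for fixed $\beta$ and then let $\beta\to0$. Part (b) follows by inverting Theorem 3 at $\eta=0$, where all the hard distributions are separable. ∎

### G Proof of Theorem 4

Let $m=\lfloor d/3\rfloor$ and $M=\lceil2+n_2/m\rceil$. Choose $i\in[m]$ and $k\in[2M]$ uniformly, and let $x$ contain $(1,\cos\frac{\pi k}M,\sin\frac{\pi k}M)$ in block $i$ and zeros elsewhere. Set $y=(-1)^k$.

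Each block has an independent uniform hidden even index $k_i$. Let $z=y$, except that $z=-1$ at $k=k_i$. The law of $(x,y)$ is fixed, and the data are classified correctly by the sign of the linear score
$$z+\tfrac12+\tfrac12\cos\frac{\pi(k-k_i)}M .$$

At $z=-1$, a linear classifier is positive on an arc of the circle in block $i$. If it makes no error in that block, the arc contains $k_i$ and no odd index. It then contains no other even index, so it identifies $k_i$.

Resetting $z$ to $y$ in block $i$ makes the current sample independent of $k_i$, and changes it with probability at most $n_2/(2Mm)$. So $k_i$ can be identified with probability at most $1/M+n_2/(2Mm)\le1/2$. Each block with an error contributes at least $1/(2Mm)$. The expected error is therefore at least $1/(4M)\ge c\min(1,d/n_2)$. ∎

### H Proof of Theorem 5

Suppose such a learner exists. We may assume that $\theta\le1$ and that $q$ is an integer. Set $b=\lceil1/\theta\rceil$ and $s=(b+1)q+1$, and take $k,Q$ from Assumption 1. Let $m=L^b$, $d=mkL$ and $\epsilon=2^{-k}/10$. As $L\to\infty$, the learner uses $o(L^s)$ old examples and $o(m)$ complete ones.

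**The distribution.** Each block $i\in[m]$ has an independent uniform secret $\omega^i\in\{0,1\}^L$ and pattern $\pi^i\in\{0,1\}^k$. To draw an example, choose $i$ and a tuple $T$ uniformly. Let $x$ contain the $k$ one-hot codes of the entries of $T$ in block $i$. Set $y=Q(\omega^i_T)$. Set $z=-y$ if $\omega^i_T=\pi^i$, and $z=y$ otherwise.

Let $J$ count the positions at which $\omega^i_T$ and $\pi^i$ agree. The score $z+Q(\pi^i)J/(k-\frac12)$ is linear in $(x,z)$ and has sign $y$. So the distribution is separable.

**The distinguisher.** Choose $i^*$ uniformly, and generate the secrets and patterns of all other blocks. Simulate the learner, using challenge pairs as the old examples in block $i^*$. If a complete example falls in block $i^*$, abort and accept with probability $1/2$. This happens with probability $o(1)$. Otherwise, encode an unused challenge pair as $(x,y)$ in block $i^*$, and accept if $\hat f(x,+1)=y$.

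With uniform challenge labels, the acceptance probability is $1/2$.

With pseudorandom labels, a run without abort coincides with a real run, and $(x,y)$ is part of a fresh test example. Such a run never uses $\pi^{i^*}$. Given the run and $(x,y)$, the test bit therefore takes each value with probability at least $2^{-k}$. Hence
$$\Pr\big(\text{no abort},\ \hat f(x,+1)\ne y\big)\le2^k\epsilon=\tfrac1{10}.$$
The advantage is at least $0.4-o(1)>1/3$, contradicting Assumption 1. ∎

### I Proof of Theorem 6

**(a)** Let $w\in\{\pm1\}^d$ be uniform and $\lambda=\min(1,d/(2n_2))$. With probability $1-\lambda$, let $(x,z,y)=(0,1,1)$. Otherwise, let $x$ be the $i$-th basis vector for a uniform $i$, and let $y$ be an independent uniform sign. Set $z=0$ if $y=w_i$, and $z=y$ otherwise. Then $y(w^\top x+2z)\ge1$, and the law of $(x,y)$ does not depend on $w$.

The test example has $z=0$ with probability $\lambda/2$. Its index $i$ is absent from $S_c$ with probability at least $1-\lambda n_2/d\ge1/2$. Its label $w_i$ is then uniform given everything the learner sees. The expected error is at least $\lambda/8$.

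**(b)** Let $\phi(z)=\operatorname{sign}(v^\top z)$ and $A_s=\{x:s(w^\top x+b)\ge\gamma\}$. Consider an example that satisfies both hypotheses. It has $y(w^\top x+b)>-\gamma$, so $x\notin A_{-y}$. If also $x\notin A_y$, then $yv^\top z>0$, so $\phi(z)=y$. The gated rule with sets $A_\pm$, orientation $+1$ and bit $\phi(z)$ therefore has error at most $\eta$.

Set $\tau=\sqrt\eta+3\kappa$. If $\tau>1/2$ there is nothing to prove. Otherwise, the deferral strategy defines functions $g_\pm(x)$ and $r(x)$ from $S_p$ alone. Theorem 1, applied to the bit $\phi(z)$, gives
$$\mathbb E\big[g_{-y}(x)+r(x)\mathbf 1\{\phi(z)\ne y\}\big]\le\tau+\Delta .$$

Condition on $S_p$. Independently replace each current example by $(z,y)$ with probability $r(x)$, and by a dummy example $(\bot,+1)$ otherwise. Apply Lemma 3 to the halfspaces of $\mathbb R^{d_2}$, extended to predict $+1$ at $\bot$. The resulting classifier $\hat\phi$ satisfies
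$$\mathbb E\big[r\,\mathbf 1\{\hat\phi(z)\ne y\}\big]\le C\Big(\mathbb E\big[r\,\mathbf 1\{\phi(z)\ne y\}\big]+\frac{d_2}{n_2}\Big).$$
Predict $s$ with probability $g_s(x)$ and $\hat\phi(z)$ with probability $r(x)$. The expected error is at most $C(\tau+\Delta+d_2/n_2)$, which proves the claim. ∎
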